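# Modal-Set Recovery on Unbounded Supports: A Sharp Analysis of Component-wise Peak-Finding and a Symmetric Variant

Claude

*Autonomous unpublished manuscript*

**Abstract**—Component-wise Peak-Finding (CPF) estimates the modal-sets of a density from the mutual $k$-nearest-neighbor graph. Its consistency theorem assumes a density bounded away from zero on a compact support, which excludes Gaussian mixtures. Here, we remove this assumption. For a class of light-tailed densities, we prove that CPF returns exactly the true modal-sets once $k$ exceeds a power of $\log n$, with no cutoff on the density. For smooth tails, including those of mixtures of spherical Gaussians, we find the exact order of $k$ required and the order of the number of false clusters below it. Without outlier removal, the threshold in $\mathbb R^p$, $p\ge3$, is $(\log n)^{p-1}/(\log\log n)^{(p-1)/2}$. For polynomial tails, no choice of $k$ succeeds. Finally, we show that CPF on the symmetric $k$-nearest-neighbor graph recovers the modal-sets for both light and heavy tails whenever $\log n\ll k\ll n$.

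**Index Terms**—Density-Based Clustering, Modal-Sets, Nearest-Neighbor Graph, Unbounded Support, Sharp Threshold

## 1 Introduction

Density-based clustering identifies clusters with regions where the density is locally high [1]. Density peaks clustering [2] represents each region by a single sample point. The CPF algorithm of Tobin and Zhang [3] represents it by a *modal-set*, a connected set on which the density is constant and locally maximal. It also selects the number of clusters. The main guarantee for CPF [3, Theorem 3] states that, if $f$ has modal-sets $M_1,\dots,M_m$, then with high probability CPF returns exactly $m$ sets, and
$$M_i\cap X\subseteq \widehat M_i\subseteq M_i+B(0,\epsilon),$$
where $X$ is the sample.

That theorem is stated for densities bounded away from zero on a compact support. The assumption makes every nearest-neighbor ball small and the density nearly constant on it. Neither property holds in the tail of a Gaussian. There, the ball around an extreme observation reaches into a much denser region, and most points of that region do not count the extreme observation among their own neighbors. The usual error bounds give no information about such points, yet any one of them can create a cluster.

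In this work, we extend the theorem to unbounded supports and determine when the extension holds. There are three results.

1. For light tails, including those of all Gaussian mixtures, CPF returns exactly the true modal-sets when $k\ge(\log n)^b$, for a constant $b$ depending on the density (Theorem 1).
2. Suppose that vertices with fewer than $j$ edges are discarded, and that $\log n\ll k\ll n$. For smooth light tails, exact recovery holds if and only if $k/k_*\to\infty$, where
$$k_*=\Big[(\log n)^{p-1}(\log\log n)^{(j-1)(p-1)/2}\Big]^{1/(j+1)}. \tag{1}$$
Below this threshold, the number of false clusters has order $(k_*/k)^{j+1}$ (Theorem 2).
3. CPF fails for polynomial tails (Proposition 1). Replacing its graph by the symmetric one gives exact recovery for light and heavy tails over the whole range $\log n\ll k\ll n$ (Theorem 3).

Section 2 reviews earlier guarantees. Section 3 describes and analyzes CPF, Section 4 treats the symmetric variant, and Section 5 concludes. The proofs are in the Appendix.

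## 2 Related Work

Modal-set estimation was introduced by Jiang and Kpotufe [4]. They assume compact support, and their pruning theorem excludes false estimates above a positive level, which tends to zero for Hölder densities. The pruning guarantees for cluster trees [5], [6] and point modes [7] also apply above a positive level. Quickshift++ [8], from which the theorem in [3] is adapted, is analyzed for densities bounded below on a compact support. So is the recent gradient-guided method of [9]. To our knowledge, no earlier result for these procedures excludes false clusters throughout a sample from an unbounded support. On bounded regions, our argument follows [4], [8].

For densities bounded below on a regular compact support, $k$ of order $\log n$ connects the mutual $k$-NN graph [10]. The mutual and symmetric graphs are compared for cluster identification in [11], and both are used in [5]. Extreme observations are known to govern other geometric structures, such as the longest edge of the minimal spanning tree of a Gaussian sample [12] and the homology of noise [13]. We borrow from [12] the idea of approximating the edge of the sample by an exponential intensity. Our tail assumption resembles the contour condition used for Metropolis algorithms in [14].

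## 3 Component-wise Peak-Finding

### 3.1 The Method

Let $X$ consist of $n$ independent draws from a density $f$ on $\mathbb R^p$, $p\ge2$. Balls are closed, and $v_p$ is the volume of the unit ball.

**Definition 1.** *Let $r_k(x)$ be the smallest $r$ for which $B(x,r)$ contains $k$ sample points, and let $\hat f_k(x)=k/(nv_pr_k(x)^p)$. The mutual $k$-NN graph joins distinct $x,y\in X$ when $|x-y|\le\min\{r_k(x),r_k(y)\}$.*

In [3], vertices with few edges are treated as outliers, without a prescribed number. We fix an integer $j\ge0$ and discard, in one pass, the vertices of degree less than $j$. Thus $j=0$ discards nothing and $j=1$ discards isolated vertices. The connected components of the retained graph are the *component sets*.

**Definition 2.** *Let $x$ lie in a component set $S$. Let $\omega(x)$ be the distance from $x$ to the nearest point of $S$ with higher $\hat f_k$. If there is none, let $\omega(x)$ be the largest distance from $x$ to a point of $S$. Put $\gamma(x)=\hat f_k(x)\omega(x)$. For $0<\rho<1$, the candidate $C(x)$ is the connected component of $x$ in the subgraph induced by $\{y\in S:\hat f_k(y)>\rho\hat f_k(x)\}$.*

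**Algorithm 1** (CPF, selection of modal-sets)

1. Build the mutual $k$-NN graph and discard the vertices of degree less than $j$.
2. In each component set, visit the points in decreasing order of $\gamma$.
3. Accept $C(x)$ if it is disjoint from all previously accepted sets.
4. Return the accepted sets.

Ties are broken by a fixed ordering. Each accepted set seeds one cluster. In [3] the radii are recomputed within each component set. This is undefined for the small component sets that arise here, so we keep the radii of the full sample.

### 3.2 Theoretical Analysis

**Assumption 1.** *The support $\mathcal X$ is a closed domain, not necessarily connected or bounded, whose boundary is compact and $C^1$, or empty. On $\mathcal X$, the density is positive and locally $\alpha$-Hölder for some $0<\alpha\le1$.*

**Assumption 2.** *The local maxima of $f$ on $\mathcal X$, strict or not, form disjoint compact connected sets $M_1,\dots,M_m$ in the interior of $\mathcal X$. The density equals a constant $f_i$ on $M_i$.*

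**Assumption 3.** *If $\mathcal X$ is unbounded, then $V=-\log f$ is $C^1$ outside a ball, and for large $|x|$,*
$$\langle x,\nabla V(x)\rangle\ge p+c_1\Lambda(|x|),\qquad |x|\,|\nabla V(x)|\le c_2\Lambda(|x|).$$
*Here $c_1,c_2>0$, and $\Lambda$ is a positive function with $\Lambda(s)\le c_2\Lambda(s')$ whenever $1/2\le s/s'\le2$.*

We say that the tails have *order $a>0$* if $\Lambda(s)=s^a$. Tails of order $a$ are *smooth* if, in addition, $V$ is $C^2$ with $\|\nabla^2V(x)\|\le C|x|^{a-2}$ for large $|x|$.

For a Gaussian mixture with posterior weights $\pi_l(x)$, we have $\nabla V=\sum_l\pi_l\Sigma_l^{-1}(x-\mu_l)$, so the tails have order 2. Moreover,
$$\nabla^2V=\sum_l\pi_l\Sigma_l^{-1}-\operatorname{Cov}_\pi\big(\Sigma_l^{-1}(x-\mu_l)\big).$$
This is bounded if the covariance matrices are equal. It is also bounded if one matrix strictly dominates all those different from it, since the dominated components have exponentially small weights. In particular, mixtures of spherical Gaussians have smooth tails. Mixtures of Student densities satisfy Assumption 3 with $\Lambda=1$.

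By Assumption 2, we can fix $r_0>0$ such that the sets $U_i=M_i+B(0,2r_0)$ are disjoint and interior to $\mathcal X$, with $f<f_i$ on $U_i\setminus M_i$. Indeed, a point near $M_i$ with $f=f_i$ is itself a local maximum. Fix $\rho_0<1$ such that $f<\rho_0^2f_i$ wherever $r_0\le\operatorname{dist}(\cdot,M_i)\le2r_0$. Put
$$h=(k/n)^{1/p},\qquad \varepsilon_n=\sqrt{\log n/k}+h^\alpha .$$
Throughout, $k$ and $\rho$ may depend on $n$, subject to
$$k/\log n\to\infty,\qquad k/n\to0,\qquad \rho_0\le\rho\le1-C_0\varepsilon_n, \tag{2}$$
where $C_0$ is a sufficiently large constant depending on $f$. Every fixed $\rho\in[\rho_0,1)$ is allowed. "With high probability" means with probability tending to one.

**Definition 3.** *A procedure recovers the modal-sets if it returns exactly $m$ sets, which can be numbered so that*
$$M_i\cap X\subseteq\widehat M_i\subseteq\{x\in U_i:f(x)\ge\rho^2f_i\},\qquad M_i\subseteq\widehat M_i+B(0,h). \tag{3}$$

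For any $\epsilon>0$, this gives the inclusions of [3, Theorem 3] once $\rho$ is close enough to 1. Some such restriction on $\rho$ is needed, although it is not stated in [3]. For fixed $\rho$, the estimate contains all sample points in a fixed neighborhood of $M_i$, because $\hat f_k$ converges uniformly there.

**Theorem 1 (Modal-Set Estimation).** *Let Assumptions 1–3 and (2) hold, with tails of order $a>0$. There is a constant $b$, depending on $f$, such that CPF recovers the modal-sets with high probability whenever $k\ge(\log n)^b$. If $\mathcal X$ is bounded, (2) alone suffices.*

The bounded case is the setting of [3], with the regularity of the boundary made explicit. The unbounded case covers every Gaussian mixture with finitely many critical points. It includes the choice $k=\lfloor0.9\sqrt n\rfloor$ that [3] recommends on empirical grounds.

For smooth tails, the required order of $k$ can be found exactly.

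**Theorem 2 (Sharp Threshold).** *Let Assumptions 1–3 and (2) hold, with $\mathcal X$ unbounded and smooth tails of order $a>0$. Put $\Theta=(k_*/k)^{j+1}$, with $k_*$ as in (1). With high probability, CPF returns $m$ sets satisfying (3), together with a number $\Phi\ge0$ of further sets. Moreover:*

*(i) For every fixed $A>0$, $\;P(\Phi>A\Theta)\le C/A+o(1)$.*

*(ii) If $\liminf\Theta>0$, then $\liminf P(\Phi\ge1)>0$. If $\Theta\to\infty$, then $\Phi\ge c\,\Theta$ with high probability.*

*Here $c,C>0$ depend only on $f$ and $j$. Consequently, CPF recovers the modal-sets with high probability if and only if $k/k_*\to\infty$.*

The threshold does not depend on the tail order $a$, so it is the same for exponential and Gaussian decay. Discarding isolated vertices lowers it from $(\log n)^{p-1}/(\log\log n)^{(p-1)/2}$ to $(\log n)^{(p-1)/2}$.

The proof with $j=0$ also gives a connectivity result. For a standard Gaussian sample and $\log n\ll k\ll n$, the mutual $k$-NN graph is connected with high probability if and only if $k/k_*\to\infty$. For example, $k=\log^2n$ is insufficient in every dimension $p\ge4$.

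### 3.3 Limitations

The light tails in Theorem 1 cannot be replaced by polynomial ones.

**Proposition 1 (Heavy Tails).** *Suppose that $f(x)\asymp|x|^{-\beta}$ as $|x|\to\infty$, with $\beta>p$. Fix $j$. For any $\rho$ and any $j+1\le k\le n-j-1$, with probability bounded away from zero, CPF returns a set lying outside $B(0,n^{1/(\beta-p)})$.*

Proposition 1 and Theorem 2(ii) have the same cause. A group of $j+1$ extreme observations survives outlier removal but has no mutual edge to the rest of the sample.

## 4 The Symmetric Variant

### 4.1 The Method

*Symmetric CPF* is Algorithm 1 with one change: distinct $x,y\in X$ are joined when
$$|x-y|\le\max\{r_k(x),r_k(y)\}.$$
It uses the same neighbor lists as CPF and has at most $nk$ edges. Every vertex has degree at least $k-1$, so nothing is discarded. The added long edges cannot merge two modal-sets, because each has an endpoint of low estimated density, and such points are excluded from the relevant candidates.

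### 4.2 Theoretical Analysis

**Theorem 3 (Modal-Set Estimation for General Tails).** *Let Assumptions 1–3 and (2) hold. Then symmetric CPF recovers the modal-sets with high probability.*

The theorem allows any profile $\Lambda$, so it covers Gaussian, exponential, log-normal and polynomial decay. It requires no more of $k$ than the compact case does.

## 5 Conclusion and Future Work

We extended the modal-set guarantee for CPF to unbounded supports and found its exact threshold in $k$ for smooth light tails. A symmetric graph removes this threshold and also handles heavy tails.

The exponent $b$ in Theorem 1 is not optimized. In particular, Theorem 2 does not cover Gaussian mixtures in which different covariance matrices dominate in different directions. The exact threshold for those mixtures remains open.

## Appendix: Proofs

Write $F$ for the law of an observation, $N(A)=|X\cap A|$, and $\hat f=\hat f_k$. Constants $c,C>0$ depend only on $f$ and $j$ and may change from line to line. We take $n$ large.

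### A. Sampling Bounds

We use the relative Vapnik–Chervonenkis inequality [15, Theorem 15]. For a class of finite VC dimension, with probability at least $1-1/n$, every set $A$ in the class satisfies
$$|N(A)-nF(A)|\le C\big(\sqrt{nF(A)\log n}+\log n\big). \tag{4}$$
We apply it to open and closed balls and to their intersections with the nested sets $\{f\le v\}$, and we work on this event.

Two consequences are used repeatedly. A ball with $nF(B)\gg\log n$ contains at least $nF(B)/2$ sample points. Also, uniformly in $x$,
$$nF\big(B(x,r_k(x))\big)=k\big(1+O(\sqrt{\log n/k})\big). \tag{5}$$
Since $r_k$ is 1-Lipschitz, we have the deterministic fact that
$$\text{every other sample point within } r_k(x)/2 \text{ of } x\in X \text{ is a mutual neighbor of } x. \tag{6}$$

Fix $R$ so that $B(0,R)$ contains $\partial\mathcal X$ and all $U_i$, and so that Assumption 3 applies for $|x|\ge R$. If $\mathcal X$ is bounded, take $\mathcal X\subset B(0,R)$. A *tail point* is a sample point with $|x|\ge8R$.

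### B. Geometry of the Tails

Suppose that $\mathcal X$ is unbounded. Let $\bar r(x)$ be the least radius with $F(B(x,\bar r(x)))=k/n$, and let $e_x=x/|x|$.

A ball of mass at most $2k/n$ centered at $|x|\ge4R$ misses $B(0,2R)$. Otherwise it would contain $B(3Re_x,R/2)$, whose mass is bounded below. Likewise, such a ball centered at $|x|\ge8R$ misses $B(0,4R)$. In particular, $\bar r(x),r_k(x)<|x|$ for $|x|\ge4R$.

Assumption 3 gives two monotonicity properties. First, it forces $\Lambda\ge p/c_2$, so $\langle z,\nabla V(z)\rangle\ge p+c$. Integrating along rays gives
$$F(sA)\ge s^{-c}F(A)\qquad\text{for } A\subset\{|z|\ge2R\},\ \tfrac12\le s\le1. \tag{7}$$
Second, put $\kappa=c_1/(4c_2)\le1/4$. For $|x|\ge4R$,
$$\langle\nabla V(z),v\rangle<0\qquad\text{if } |z-x|\le\kappa|x|/2 \text{ and } |v+e_x|\le\kappa. \tag{8}$$
Indeed, $|v+e_z|\le2\kappa$, so the inner product is at most $(-c_1+2\kappa c_2)\Lambda(|z|)/|z|$.

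For a small constant $\eta\le\kappa/16$, define
$$K(x)=B\big(x-\tfrac14\bar r(x)e_x,\ \eta\bar r(x)\big),\qquad t(x)=\bar r(x)\Lambda(|x|)/|x|.$$

**Lemma 1.** *Uniformly in $|x|\ge4R$:*

*(a) $r_k(x)=\bar r(x)\big(1+O(\sqrt{\log n/k})\big)$.*

*(b) Every $y\in K(x)$ satisfies $\bar r(y)<\bar r(x)$ and $V(y)\le V(x)-ct(x)$. Hence*
$$nF(K(x))\ge c\,nf(x)\bar r(x)^pe^{ct(x)}. \tag{9}$$

*(c) If $x\in X$, every sample point in $K(x)$ is a mutual neighbor of $x$.*

*Proof.* (a) By (5), it suffices to show that
$$F(B(x,(1+\epsilon)r))\ge(1+c\epsilon)F(B(x,r))$$
whenever $0<\epsilon\le1$ and $F(B(x,r))\le2k/n$.

Suppose that $r\le\kappa|x|/4$. The map $z\mapsto z+\frac{\epsilon r}{2}\big(-e_x+\kappa(z-x)/r\big)$ sends $B(x,r)$ into $B(x,(1+\epsilon)r)$. It increases $f$ by (8), and its Jacobian is $(1+\kappa\epsilon/2)^p$. This gives the claim.

If $r>\kappa|x|/4$, take $s=1-\kappa\epsilon/4$. Then $sB(x,r)\subset B(x,(1+\epsilon)r)$, and (7) applies.

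(b) Let $r=\bar r(x)$. If $r\le\kappa|x|/4$, then $y-x=rv/4$ with $|v+e_x|\le\kappa$. By (8), translation by $y-x$ strictly increases $f$ on $B(x,r)$.

If $r>\kappa|x|/4$, take $s=1-r/(4|x|)$. Then $|y-sx|\le\eta r\le(1-s)r$, so $B(y,r)\supset sB(x,r)$, and (7) applies. In both cases $F(B(y,r))>k/n$, so $\bar r(y)<r$.

Along the ray from $x$ to the center of $K(x)$, the function $V$ falls by at least $ct(x)$. Within $K(x)$ it varies by at most $C\eta t(x)$. Taking $\eta$ small proves the bound on $V$, and (9) follows.

(c) We have $|x-y|\le\bar r(x)/3$, so (a) and (6) apply. ∎

### C. Reduction to Dead Ends

We first treat bounded regions. Let $h_x=h(v_pf(x))^{-1/p}$ and $H(x)=\operatorname{dist}(x,\partial\mathcal X)/h_x$, with $H=\infty$ if the boundary is empty. Call a sample point *deep* if $H(x)\ge1.1$.

**Lemma 2.** *Fix $R'$. The following hold uniformly in $\mathcal X\cap B(0,R')$, for the mutual graph.*

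*(a) Sample points have degree at least $ck$ and satisfy $c\le\hat f\le fe^{C\varepsilon_n}$. Deep points also satisfy $\hat f\ge fe^{-C\varepsilon_n}$.*

*(b) Every sample point $x$ is joined to a deep point by a path of length $O(h)$ on which $\hat f\ge\hat f(x)e^{-C\varepsilon_n}$.*

*(c) Every point is within $O(h)$ of a deep point. Two deep points within $O(h)$ of the ends of a curve in $\mathcal X\cap B(0,R')$ are joined by a path of deep points within $O(h)$ of the curve.*

*Proof.* At scale $h$, the support is asymptotically a half-space or the whole space, and $f$ is constant up to a factor $e^{O(h^\alpha)}$. By (5),
$$r_k(x)/h_x=\chi(H(x))+o(1).$$
Here $\chi(H)$ is the radius at which a ball centered at depth $H$ in a half-space has volume $v_p$ inside it. The function $\chi$ is continuous, decreases strictly on $[0,1]$, and equals 1 thereafter. Part (a) follows from (4)–(6), since the nearest-neighbor ball of a deep point lies in $\mathcal X$.

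For (b), move from a point $x$ that is not deep to a sample point within $0.01h_x$ of $x+h_x\nu/2$, where $\nu$ is the inward normal at a nearest boundary point. This step is an edge, and it increases $H$ by at least $0.48$. If $H(x)\le0.9$, then $\chi$ falls by a fixed amount, so $\hat f$ increases. Otherwise the new point is deep, and (a) applies. At most three steps are needed.

For (c), every ball of radius $0.01h_x$ centered at $x\in\mathcal X$ contains a sample point, which gives the first claim. To join two deep points at distance $O(h)$, shift both inward by $h_x/2$ if they are near the boundary, and follow the segment between them using such balls. Apply this to deep points chosen near successive points of the curve. ∎

Call a retained tail point $x$ a *dead end* if it has no retained neighbor $y\in B(x,r_k(x))$ with $\bar r(y)<\bar r(x)$.

**Lemma 3.** *For either graph, Algorithm 1 returns $m$ sets satisfying (3). Every other returned set contains a dead end.*

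*Proof.* For each $i$, fix a sample point $y_i$ within $h$ of $M_i$.

*Step 1: every candidate contains a dead end or some $y_i$.* Starting from a retained tail point $x$, move repeatedly to a retained neighbor in the current nearest-neighbor ball with smaller $\bar r$. This stops at a dead end or at a point with $4R\le|y|<8R$. By Lemma 1(a), $\hat f\ge\hat f(x)e^{-C\varepsilon_n}$ along the path.

From a sample point in $B(0,8R)$, use Lemma 2(b) to reach a deep point $z$. Let $W$ be the component of $\{f>f(z)e^{-\varepsilon_n}\}$ containing $z$. It is relatively open and path-connected. It lies in a fixed ball, because $f(z)\ge c$ and $f$ vanishes at infinity. The maximum of $f$ on its closure is attained in $W$ and is a local maximum, so $W$ contains some $M_i$.

Lemma 2(a) and (c) now join $z$ to $y_i$ through points with $\hat f\ge\hat f(z)e^{-C\varepsilon_n}$. Altogether, the path from $x$ loses at most a factor $e^{-C\varepsilon_n}$ in $\hat f$. It therefore lies in $C(x)$ when $C_0$ is large.

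*Step 2: the first points visited lie near the modal-sets.* We need only consider component sets that meet $B(0,8R)$. By Lemma 2, sample points in a fixed ball that lie in the same component of $\mathcal X$ also lie in the same component set.

Call $x$ *prominent* if $\gamma(x)\ge r_0\min_if_i/2$. By Lemma 2(a), the maximizer of $\hat f$ on $X\cap U_i$ is within $o(1)$ of $M_i$. It has $\omega\ge r_0$ and $\hat f=f_i+o(1)$, so it is prominent.

Prominent points lie in a fixed ball. To see this, note that $f(z)\le C|z|^{-p}$ in the tail. Hence $\hat f(x)\le C|x|^{-p}$, by (5) if $r_k(x)\le|x|/2$ and by definition otherwise. For large $|x|$, the component set thus has a higher point in $B(0,8R)$. This gives $\omega(x)\le2|x|$ and $\gamma(x)\le C|x|^{1-p}$.

Since $\hat f$ is bounded, there is a constant $r_1>0$, smaller than the gaps between components of $\mathcal X$, such that each prominent $x$ maximizes $\hat f$ on $X\cap B(x,r_1)$. By Lemma 2, $f\le f(x)+o(1)$ on $B(x,r_1/2)$. Every limit of prominent points is therefore a local maximum of $f$. So each prominent $x$ is within $o(1)$ of some $M_i$. Comparing it with a nearby sample point within $h$ of $M_i$ gives
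$$f_ie^{-C\varepsilon_n}\le\hat f(x)\le f_ie^{C\varepsilon_n}.$$

*Step 3: their candidates satisfy (3).* For such an $x$, every $y\in C(x)\cap U_i$ has
$$f(y)\ge\rho f_ie^{-C\varepsilon_n}\ge\rho^2f_i.$$
By the choice of $\rho_0$, this forces $\operatorname{dist}(y,M_i)<r_0$. In either graph, the edges within $C(x)$ have length $O(h)$, since $\hat f\ge c$ at both endpoints. Hence $C(x)\subset U_i$, and Step 1 gives $y_i\in C(x)$.

Apply Lemma 2(c) to curves in the path-connected set $M_i+B(0,h)$. It shows that $C(x)$ contains all sample points in that set. Thus $C(x)$ satisfies (3).

Prominent points are visited first, and the $U_i$ are disjoint. So the first prominent point near each $M_i$ is accepted. The resulting $m$ sets contain $y_1,\dots,y_m$. Any other accepted set is disjoint from them, and by Step 1 it contains a dead end. ∎

If $\mathcal X$ is bounded, there are no tail points, and Lemma 3 proves Theorems 1 and 3. From now on, $\mathcal X$ is unbounded.

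### D. Proof of Theorem 3

We show that there are no dead ends. Let $x$ be a tail point and let $r=\bar r(x)$, so that $r_k(x)\le2r$.

For a small constant $c_0$, the part of $B(x,r_k(x))$ where $nfr^p\le c_0k$ has mass at most $k/(4n)$. By (4), it contains fewer than $k$ sample points. Hence some $y\in X\cap B(x,r_k(x))$ satisfies $nf(y)r^p>c_0k$. If $\bar r(y)<r$, then $x$ is not a dead end.

Suppose instead that $\bar r(y)\ge r$. Then $|y|>r$, so $|x|/3\le|y|\le2|x|$ and $t(y)\ge ct(x)$. Since $K(y)\subset B(y,\bar r(y))$, inequality (9) at $y$ gives
$$k\ge nF(K(y))\ge c\,k\,e^{ct(x)}.$$
Thus $t(x)\le C$.

Since $|x-y|<|x|$, we have $\langle x,y\rangle>0$. All points of the segment from $x$ to $y$ therefore have norm comparable to $|x|$, and the segment misses $B(0,4R)$. Assumption 3 gives $|V(x)-V(y)|\le Ct(x)\le C$, so $nf(x)r^p\ge ck$.

By (9) and (4), $K(x)$ contains a sample point. By Lemma 1, $x$ is again not a dead end. Lemma 3 completes the proof. ∎

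### E. Proof of Theorem 1

For tails of order $a$, we have $V(x)\asymp|x|^a$ for large $|x|$. Put
$$\ell=(\log n)^{(1-a)/a},\qquad \xi(x)=nf(x)\ell^p .$$
For $n^{-1}\le v\le n^{1/2}$, each ray crosses the level $\xi=v$ once, at a radius $s_0\asymp(\log n)^{1/a}$. Moreover,
$$\int_{s_0}^\infty s^{p-1}e^{-c(s^a-s_0^a)}\,ds\le Cs_0^{p-a}.$$
Integrating over rays gives
$$nF\{\xi\le v\}\le Cv(\log n)^{p-1}. \tag{10}$$
In particular, with high probability every sample point has $\xi\ge(\log n)^{-p}$. We work on this event as well.

Let $|x|\ge8R$ and $\xi(x)\ge(\log n)^{-p}$. Write $r=\bar r(x)$, $t=t(x)$ and $u=nf(x)r^p$. On $B(x,r)$ we have $V\ge V(x)-Ct$. For $r\le|x|/2$, this follows from the gradient bound. Otherwise it follows from $V(x)-\inf V\le C|x|^a\le2Ct$. Hence $k\le Cue^{Ct}$.

Combine this with (9). If $t\le1$, then $nF(K(x))\ge ck$. In all cases,
$$nF(K(x))\ge ck^\theta u^{1-\theta}$$
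for a constant $\theta\in(0,1/2]$.

If $t>1$, then $u\ge nf(x)|x|^{p(1-a)}$. This is at least $n^{1/4}$ when $f(x)>n^{-1/2}$. Otherwise $|x|\asymp(\log n)^{1/a}$, and it is at least $c\,\xi(x)$. Therefore
$$nF(K(x))\ge c\min\{k,\ n^{1/8},\ k^\theta\xi(x)^{1-\theta}\}. \tag{11}$$

Take $b=(p+2)/\theta$. If $k\ge(\log n)^b$, the right side of (11) is at least $c\log^2n$. By (4), $K(x)$ contains more than $j$ sample points for every tail point $x$. By Lemmas 1 and 2, no vertex is discarded and there are no dead ends. Lemma 3 completes the proof. ∎

### F. Proof of Theorem 2

By Theorem 1 and a passage to subsequences, we may assume $\log n\le k\le(\log n)^b$. Put
$$Y=\log\log n,\qquad q=\frac{p-1}{2},\qquad \lambda_*=\frac1{kY^q}.$$
Then
$$\Theta=(\log n)^{p-1}Y^{j(p-1)}\lambda_*^{\,j+1}. \tag{12}$$
Define the *fringe* as $\mathcal O=\{(\log n)^{-p}\le\xi<1\}$.

*Step 1: only fringe points are discarded or are dead ends.* We show that, with high probability, $K(x)$ contains more than $j$ sample points for every tail point with $\xi(x)\ge1$.

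For $\xi(x)\ge\log^4n$, this follows from (11) and (4). By (10), the expected number of sample points with $1\le\xi\le\log^4n$ is $O(\log^{p+3}n)$. Given its position, each fails with probability at most $C\exp(-ck^\theta)$, by (11) and the binomial lower tail. Since $k\ge\log n$, the expected number of failures tends to zero.

Thus all sample points outside the fringe are retained. Points of $K(x)$ have larger $\xi$ than $x$, so they are retained too, and $x$ is not a dead end.

*Step 2: local coordinates.* For $x\in\mathcal O$, we have $|x|\asymp(\log n)^{1/a}$ and $g_x:=|\nabla V(x)|\asymp1/\ell$. Put $\lambda(x)=nf(x)/g_x^p$, which is comparable to $\xi(x)$.

Represent a point $y$ by $u=g_x(y-x)$, with the last axis along $\nabla V(x)$. Write $u=(u',u_p)$. On any region $|u|=O(Y)$, smoothness bounds the Taylor remainder of $V$ by $O(Y^2/\log n)$. It also gives $g_y/g_x=1+O(Y/\log n)$. Hence, uniformly,
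$$nf(y)\,dy=\lambda(x)e^{-u_p+o(1)}\,du,\qquad \lambda(y)=\lambda(x)e^{-u_p+o(1)}. \tag{13}$$

Define
$$\psi(s)=\int_{|u|\le s}e^{-u_p}du=v_{p-1}\int_{-s}^s e^{w}(s^2-w^2)^q\,dw .$$
As $s\to\infty$, $\psi(s)\sim C s^qe^s$. Define $T=T(x)$ by $\lambda(x)\psi(T)=k$. Then $T\asymp Y$. By (5) and (13), both $g_xr_k(x)$ and $g_x\bar r(x)$ equal $T+o(1)$. Also, from $\lambda(x)T^qe^T\asymp k$,
$$\lambda(x)T^qe^{T/2}\asymp\big(\lambda(x)/\lambda_*\big)^{1/2}. \tag{14}$$

We need three facts about a sample point $x\in\mathcal O$.

**(F1)** A neighbor $y$ with $\lambda(y)\ge2\lambda(x)$ has $\bar r(y)<\bar r(x)$. Indeed, by (13), moving the ball $B(x,\bar r(x))$ to $y$ multiplies its mass by at least $2-o(1)$.

**(F2)** Let $K'(x)=\{|u|\le T/2-1,\ u_p\le-1\}$. By (6) and (13), its sample points are neighbors of $x$ with $\lambda\ge2\lambda(x)$. The part of the ball with $u_p>-1$ contributes only $O(T^{p-1})$ to $\psi(T/2-1)$. So (14) gives
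$$nF(K'(x))\asymp(\lambda(x)/\lambda_*)^{1/2}.$$

**(F3)** For a constant $C_1$, all neighbors of $x$ lie in
$$\Pi(x)=\{|u|\le T+1,\ |u|\le T+u_p+C_1\},$$
and $nF(\Pi(x))\le C(\lambda(x)/\lambda_*)^{1/2}$.

To prove (F3), let $y$ be a neighbor, so that $|u|\le T+1$. Put $s=\max\{T+u_p,T/4\}$. The ball of scaled radius $s+C_1$ about $y$ has expected count
$$(1+o(1))\lambda(x)e^{-u_p}\psi(s+C_1)\ge ce^{C_1}k.$$
This exceeds $2k$ for large $C_1$. By (4), mutual adjacency then requires $|u|\le s+C_1$. The case $s=T/4$ is impossible, since it forces $u_p\le-3T/4$. This proves the inclusion.

On $\Pi(x)$ we have $|u'|^2\le T_1(T_1+2u_p)$, where $T_1=T+C_1$. Therefore
$$nF(\Pi(x))\le C\lambda(x)\int_{-T_1/2}^\infty e^{-w}\big(T_1(T_1+2w)\big)^q\,dw\le C\lambda(x)T^qe^{T/2},$$
and (14) finishes the proof of (F3).

*Step 3: the upper bound.* Call a tuple $(z,z_1,\dots,z_j)$ of distinct sample points *bad* if:

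- $z\in\mathcal O$, and $K'(z)$ contains at most $j$ sample points;
- each $z_l$ is within $CY\ell$ of $z$ and has $\lambda(z_l)\le2\lambda(z)$.

Every dead end $x$ belongs to a bad tuple. Recall that $x\in\mathcal O$ and that $x$ has at least $j$ neighbors.

If no neighbor has $\lambda\ge2\lambda(x)$, then $K'(x)$ contains no sample point, by (F2). Take $z=x$ together with any $j$ neighbors.

Otherwise, let $z$ be the neighbor with largest $\lambda$. By (F1), it must have been discarded. Hence $j\ge1$, $z\in\mathcal O$, and $K'(z)$ contains fewer than $j$ sample points. Complete the tuple with $x$ and $j-1$ other neighbors of $x$.

We now count bad tuples. Given $z$, each $z_l$ lies in $\{|u|\le CY,\ u_p\ge-1\}$, which has expected count at most $CY^{p-1}\lambda(z)$. Given the whole tuple, (F2) and the binomial lower tail bound the probability that $K'(z)$ has at most $j$ points by
$$C\exp\big(-c(\lambda(z)/\lambda_*)^{1/2}\big).$$
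Split the fringe into the regions $2^i\le\lambda/\lambda_*<2^{i+1}$ and apply (10). The expected number of bad tuples is at most
$$C(\log n)^{p-1}Y^{j(p-1)}\lambda_*^{\,j+1}\sum_{i\in\mathbb Z}2^{i(j+1)}e^{-c2^{i/2}}\le C\Theta .$$
By Lemma 3, $\Phi$ is at most $j+1$ times the number of bad tuples. Markov's inequality proves (i).

*Step 4: the lower bound.* Suppose that $\Theta$ is bounded away from zero. Then $(\log n)^{-p}\ll\lambda_*\ll1$.

Choose $\asymp(\log n/Y)^{p-1}$ directions, separated by a large constant multiple of $Y/\log n$. On each corresponding ray, take the point $z$ with $\xi(z)=\lambda_*$. In the coordinates at $z$, define the slab
$$D_z=\{|u'|\le Y/4,\ |u_p|\le1\}.$$
It lies in the fringe, has $\lambda\asymp\lambda_*$, and satisfies $nF(D_z)\asymp\lambda_*Y^{p-1}=o(1)$.

Let $E_z$ be the event that $D_z$ contains exactly $j+1$ sample points $x_0,\dots,x_j$ and that no other sample point lies in
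$$Q=D_z\cup\Pi(x_0)\cup\dots\cup\Pi(x_j).$$
By (F3), $nF(Q)=O(1)$. Hence
$$P(E_z)=\binom n{j+1}\int_{D_z^{j+1}}(1-F(Q))^{n-j-1}\,dF^{\otimes(j+1)}\asymp(\lambda_*Y^{p-1})^{j+1}.$$
By (12), the count $Z=\sum_z\mathbf 1_{E_z}$ has $\mathbb EZ\asymp\Theta$.

For distinct sites, the sets $Q$ and $Q'$ are disjoint, by the separation of the directions. Both have mass $O(1/n)$, so
$$(1-F(Q)-F(Q'))^{n-2j-2}=(1+o(1))(1-F(Q))^{n-j-1}(1-F(Q'))^{n-j-1}.$$
It follows that $P(E_z\cap E_{z'})=(1+o(1))P(E_z)P(E_{z'})$ uniformly. Therefore
$$\operatorname{Var}Z\le\mathbb EZ+o\big((\mathbb EZ)^2\big).$$
The second moment inequality gives $\liminf P(Z\ge1)>0$. If $\Theta\to\infty$, Chebyshev's inequality gives $Z\ge c\Theta$ with high probability.

On $D_z$ we have $T=2\log k+O(1)\ge2Y-O(1)$, while the scaled diameter of $D_z$ is at most $Y/2+2$. So, on $E_z$ and the event (4), the points $x_0,\dots,x_j$ are mutually adjacent. By (F3), they have no other neighbors. Each has degree $j$ and is retained, so together they form a component set. CPF accepts at least one set from it, and this set lies outside every $U_i$.

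Thus $\Phi\ge Z$ with high probability, which proves (ii). The final equivalence follows from (i), and from (ii) along subsequences. ∎

### G. Proof of Proposition 1

Let $s=n^{1/(\beta-p)}$ and fix a unit vector $v$. Both $nF\{|x|>s\}$ and $nF(B(10sv,s))$ are of order one. So, with probability bounded away from zero, exactly $j+1$ observations lie outside $B(0,s)$ and all of them lie in $B(10sv,s)$.

On this event, the outer observations are each other's nearest neighbors, so they form a clique. Every inner observation has $r_k\le2s$ and is at distance at least $8s$ from them. The clique is therefore a retained component set, and CPF returns a set from it. ∎
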